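# LATENT SCHATTEN TT NORM COMPLETION: AN ELEMENTARY PROOF OF THE ERROR BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Song, Wu, Lai and Jin bounded the error of least-squares tensor completion under a latent Schatten TT norm constraint. Their argument rests on matrix concentration and restricted strong convexity. This paper gives a self-contained proof that needs neither. The error tensor is rearranged into one square matrix, the matrix is randomly rounded to a finite set, and a scalar Chernoff bound is applied to that set. The resulting bound has no logarithmic factor, holds for every sample size, and fails with exponentially small probability. Two counterexamples show that the published statement needs correcting in its dependence on the weights and on the noise.

***Index Terms***— tensor completion, latent Schatten TT norm, randomized rounding, statistical performance

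## 1. INTRODUCTION

A multi-way array can be estimated from a few noisy entries only if it has some structure. A convenient convex way to impose structure is to bound the nuclear norms of its unfoldings. Wang et al. [1] combined the latent norms of [2] with the tensor-train (TT) unfoldings used in [3]. Their main statistical result, Theorem 1 of [1], bounds the mean squared error of the resulting estimator.

Such bounds are usually proved by treating the noise and the quadratic part of the loss separately. Duality reduces the first to the spectral norm of a sparse random matrix. Empirical process theory reduces the second to another spectral norm. Random matrix inequalities then finish the proof.

This paper controls the whole loss with one union bound, and makes three contributions. First, we show that the latent Schatten TT ball fits inside a single nuclear norm ball of square matrices, at no cost in the rate. Second, we round the bounded matrices in that ball to a finite set, with bias and mean squared error controlled at every entry. Third, we deduce the theorem of [1] in a stronger form. Beyond elementary inequalities, the proof uses only the singular value decomposition (SVD) and Markov's inequality.

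Read literally, the statement in [1] is false in two respects. For arbitrary weights, its $\gamma_k$ must be $\gamma_k^2$. Its leading constant must also depend on the sub-exponential scale of the noise. Corollary 1 proves the corrected statement for all weights, and proves the printed form of the bound for the weights used in [1]. Section 5 shows that neither correction can be omitted.

## 2. PRELIMINARIES AND RELATED WORK

**Notations.** Tensors belong to $\mathbb R^{d_1\times\cdots\times d_K}$ with $K\ge2$, and $[m]=\{1,\dots,m\}$. Put $D=\prod_l d_l$ and $d_{\le k}=\prod_{l\le k}d_l$, with $d_{<k}$ and $d_{>k}$ defined likewise. For $k\in[K-1]$, let
$$\hat d_k=\min\{d_{\le k},d_{>k}\},\qquad \tilde d_k=d_{\le k}+d_{>k}.$$
Sums and maxima over $k$ range over $[K-1]$. The unfolding $\mathbf T_{<k>}$ of a tensor $\mathcal T$ has rows indexed by $(i_1,\dots,i_k)$ and columns by $(i_{k+1},\dots,i_K)$. The norms $\|\cdot\|_1$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_*$ is the nuclear norm. Recall that
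$$\|\mathbf M\|_{\rm F}\le\|\mathbf M\|_*\le\sqrt{\operatorname{rank}\mathbf M}\,\|\mathbf M\|_{\rm F}.$$
*Squares, absolute values, minima and inequalities of matrices are always taken entrywise.*

**Earlier proofs.** The proof sketched in [1] combines a dual norm formula, the non-commutative Bernstein inequality as used in [4], a bound on an expected Rademacher spectral norm, and a restricted strong convexity lemma modeled on [5]. The shortest route we know to bounds of this type is the one used for matrices in [6, 7]. It avoids restricted strong convexity, but still needs symmetrization, the contraction principle and a spectral norm theorem for random matrices. None of these tools is used below. Logarithm-free rates are known in related matrix models, through sharp spectral norm estimates [7, 8].

**Borrowed ideas.** Approximating a point by an average of random atoms is Maurey's method [9]. Averaging a union bound over such approximations appears in [10] and, for least squares, in Lecué [11], whose strategy is the closest to ours. Klusowski and Barron [12] combine Maurey's method with truncation. Random projection followed by unbiased rounding to a lattice is used in [13, 14]. Square reshaping was proposed in [15], and norms of different unfoldings are compared in [16].

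The atoms in [11] are uniformly bounded. Ours are not, and their variance could be concentrated on the observed entries. The additional idea in Lemma 2 is to bound this variance by a rank-one matrix that also comes from a small finite set. The same union bound then controls it.

## 3. THE MODEL

### 3.1. The latent Schatten TT norm

**Definition 1 ([1])** *For weights $\gamma_k>0$,*
$$\|\mathcal T\|_{\mathrm{Tl}\star}=\inf\Big\{\sum\nolimits_k\gamma_k\|\mathbf T^{(k)}_{<k>}\|_*\ :\ \mathcal T=\sum\nolimits_k\mathcal T^{(k)}\Big\}.$$

Throughout, let
$$n=\lfloor2\sqrt D\rfloor\ge\sqrt D,\qquad \mu=\max_k\frac1{\gamma_k\sqrt{\hat d_k}}.$$
Because the TT unfoldings are nested, one square matrix can stand in for all of them.

**Lemma 1** *The $D$ tensor positions can be identified with a set $\Omega\subset[n]^2$ so that the following holds. If $\mathbf T_\square$ is the $n\times n$ matrix equal to $\mathcal T$ on $\Omega$ and zero elsewhere, then*
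$$\|\mathbf T_\square\|_*\le\mu\sqrt n\,\|\mathcal T\|_{\mathrm{Tl}\star}\quad\text{for every }\mathcal T. \tag{1}$$

*Proof.* Let $j\in[K]$ be the least index with $d_{\le j}\ge\sqrt D$, so that $d_{<j},d_{>j}\le\sqrt D$. Put $m_1=\lceil\sqrt D/d_{<j}\rceil$ and $m_2=\lceil\sqrt D/d_{>j}\rceil$. Since $m_1m_2\ge d_j$, we can encode $i_j$ injectively as a pair $(i',i'')\in[m_1]\times[m_2]$. Place the position $(i_1,\dots,i_K)$ in
$$\text{row }(i_1,\dots,i_{j-1},i'),\qquad\text{column }(i'',i_{j+1},\dots,i_K).$$
This needs $m_1d_{<j}\le n$ rows and $m_2d_{>j}\le n$ columns.

Suppose that $\mathbf T_{<k>}=\mathbf u\mathbf v^\top$ with unit vectors $\mathbf u,\mathbf v$. If $k<j$, each nonzero row of $\mathbf T_\square$ is $u(i_1,\dots,i_k)$ times a vector determined by the remaining row indices. The rank of $\mathbf T_\square$ is therefore at most $n/d_{\le k}$. If $k\ge j$, the same argument for columns gives rank at most $n/d_{>k}$. In both cases $\|\mathbf T_\square\|_*\le(n/\hat d_k)^{1/2}\le\mu\sqrt n\,\gamma_k$.

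By the SVD, every tensor thus satisfies $\|\mathbf T_\square\|_*\le\mu\sqrt n\,\gamma_k\|\mathbf T_{<k>}\|_*$. Apply this to each $\mathcal T^{(k)}$ in Definition 1, sum, and take the infimum. ∎

### 3.2. Problem formulation

**The observation model.** The data are the positions $\omega_i$ and the values
$$y_i=\mathcal L^*(\omega_i)+\sigma\xi_i,\qquad i\in[N],$$
under the assumptions of [1]:

**A.1** The $\omega_i$ are independent and uniform over the $D$ positions.

**A.2** The $\xi_i$ are independent and sub-exponential, with mean zero and variance one.

As usual, the noise is independent of the positions. We measure its scale by a number $\kappa\ge1$ such that $\mathbb Ee^{|\xi_i|/\kappa}\le2$ for all $i$. This is no extra assumption. If $\mathbb Ee^{|\xi_i|/K_e}$ is finite as in [1], say at most $c$ for all $i$ with $c\ge2$, then $\kappa=1\vee K_e\log_2c$ works by Jensen's inequality.

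**The estimator.** For $\alpha,\rho>0$, let
$$\hat{\mathcal L}\in\operatorname*{argmin}_{\|\mathcal L\|_\infty\le\alpha,\ \|\mathcal L\|_{\mathrm{Tl}\star}\le\rho}\ \sum_{i=1}^N\big(y_i-\mathcal L(\omega_i)\big)^2. \tag{2}$$
As in [1], the true tensor $\mathcal L^*$ is assumed feasible. Write $\Delta=\hat{\mathcal L}-\mathcal L^*$.

**The published bound.** Theorem 1 of [1] assumes $N\ge2\max_k\hat d_k\log^3\tilde d_k$. It asserts that, with probability at least $1-2\sum_k\tilde d_k^{-1}$,
$$\frac{\|\Delta\|_{\rm F}^2}D\le\max\Bigg\{C_1\rho(\alpha\vee\sigma)\max_k\sqrt{\frac{\log\tilde d_k}{N\gamma_k^{\theta}\hat d_k}},\ C_2\frac{\alpha^2\log D}N\Bigg\}, \tag{3}$$
where the printed exponent is $\theta=1$. Multiplying $\rho$ and all the weights by one number does not change Problem (2). Only $\theta=2$ respects this invariance, and it is also the exponent given by the dual norm formula in [1].

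## 4. STATISTICAL PERFORMANCE

Two more lemmas are needed. The first constructs the finite set and does not involve the data. Expectation over its auxiliary randomness is written $\mathbb E'$.

**Lemma 2** *Let $R>0$ and let $r\ge1$ be an integer. There is a set $\mathsf S$ of at most $e^{13nr}$ pairs $(\mathbf A,\mathbf B)$ of $n\times n$ matrices, each satisfying*
$$|\mathbf A|\le2,\qquad0\le\mathbf B\le9,\qquad\|\mathbf B\|_1\le27R^2/r, \tag{4}$$
*with the following property. For every $n\times n$ matrix $\mathbf M$ with $\|\mathbf M\|_\infty\le1$ and $\|\mathbf M\|_*\le R$, there are a nonrandom $\mathbf B$ and a random $\mathbf A$ such that $(\mathbf A,\mathbf B)\in\mathsf S$ always, and*
$$\mathbb E'(\mathbf A-\mathbf M)^2\le\mathbf B,\qquad|\mathbb E'\mathbf A-\mathbf M|\le\mathbf B. \tag{5}$$

*Proof.* **The set.** Let $\mathsf Z=\{\mathbf z\in\mathbb Z^n:\|\mathbf z\|_1\le3n\}$. Since $2^{-3n}|\mathsf Z|\le\sum_{\mathbf z\in\mathbb Z^n}2^{-\|\mathbf z\|_1}=3^n$, we have $|\mathsf Z|\le24^n$. For $\mathbf f_1,\mathbf g_1,\dots,\mathbf f_r,\mathbf g_r\in\mathsf Z$ and nonnegative $\mathbf a,\mathbf b\in\mathsf Z$, form
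$$\mathbf H=\frac R{nr}\sum_{l=1}^r\mathbf f_l\mathbf g_l^\top,\qquad\mathbf V=\frac{3R^2}{n^2r}\,\mathbf a\mathbf b^\top.$$
Let $\mathbf A$ be $\mathbf H$ with its entries clipped to $[-2,2]$, and let $\mathbf B=\min\{\mathbf V,9\}$. These pairs make up $\mathsf S$. They satisfy (4), and there are at most $24^{(2r+2)n}\le24^{4nr}\le e^{13nr}$ of them.

**Rounding.** Take an SVD $\mathbf M=\sum_m s_m\mathbf u_m\mathbf v_m^\top$ and independent uniform signs $\varepsilon_m$. Put
$$\mathbf p=\sum_m\varepsilon_m\sqrt{ns_m/R}\;\mathbf u_m,\qquad\mathbf q=\sum_m\varepsilon_m\sqrt{ns_m/R}\;\mathbf v_m.$$
Then $\mathbb E'\mathbf p\mathbf q^\top=(n/R)\mathbf M$. By orthonormality, $\|\mathbf p\|_2^2=\|\mathbf q\|_2^2\le n$ for every choice of signs.

Given the signs, round each coordinate of $\mathbf p$ and $\mathbf q$ independently to its floor or ceiling, with the probabilities that preserve its mean. Call the results $\mathbf f$ and $\mathbf g$, so that $\mathbb E'\mathbf f\mathbf g^\top=(n/R)\mathbf M$. Both lie in $\mathsf Z$, since $\|\mathbf f\|_1\le\sqrt n\|\mathbf p\|_2+n\le2n$ and likewise for $\mathbf g$. The vectors with coordinates
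$$a_i=\lceil\mathbb E'p_i^2\rceil+1,\qquad b_j=\lceil\mathbb E'q_j^2\rceil+1$$
have coordinate sums at most $3n$, so they also lie in $\mathsf Z$.

Expanding the fourth power gives $\mathbb E'(\sum_m c_m\varepsilon_m)^4\le3(\sum_m c_m^2)^2$ for real $c_m$. By Cauchy–Schwarz, $\mathbb E'p_i^2q_j^2\le3\,\mathbb E'p_i^2\,\mathbb E'q_j^2$. Conditioning on the signs, we obtain
$$\mathbb E'f_i^2g_j^2\le\mathbb E'(p_i^2+1)(q_j^2+1)\le3a_ib_j.$$
Now let the $(\mathbf f_l,\mathbf g_l)$ be $r$ independent copies of $(\mathbf f,\mathbf g)$. Then $\mathbb E'\mathbf H=\mathbf M$ and $\mathbb E'(\mathbf H-\mathbf M)^2\le\mathbf V$.

**Clipping.** Since $|\mathbf M|\le1$, we have $|\mathbf A-\mathbf M|\le\min\{|\mathbf H-\mathbf M|,3\}$. This gives the first inequality in (5). At an entry changed by clipping, $|H-M|\ge1$ and $|A-H|\le|H-M|$. Hence $|\mathbf A-\mathbf H|\le(\mathbf H-\mathbf M)^2$ at every entry, and
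$$|\mathbb E'\mathbf A-\mathbf M|=|\mathbb E'(\mathbf A-\mathbf H)|\le\mathbf V.$$
The left side is also at most $3$, which gives the second inequality. ∎

The next lemma is a Chernoff bound for one fixed pair. Regard the $\omega_i$ as points of $\Omega$, and write $P(\mathbf F)=D^{-1}\sum_{\omega\in\Omega}\mathbf F(\omega)$.

**Lemma 3** *Let $w_1,\dots,w_N$ be independent of each other and of the positions, with $\mathbb Ew_i=0$ and $\mathbb Ee^{|w_i|}\le2$. Fix matrices with $|\mathbf A|\le2$ and $0\le\mathbf B\le9$, and put*
$$Y_i(\mathbf A,\mathbf B)=\mathbf A(\omega_i)^2-2w_i\mathbf A(\omega_i)-(3+2|w_i|)\,\mathbf B(\omega_i).$$
*For each $t>0$, with probability at least $1-e^{-t}$,*
$$P(\mathbf A^2)\le12P(\mathbf B)+\frac2N\sum_{i=1}^NY_i(\mathbf A,\mathbf B)+\frac{2880\,t}N. \tag{6}$$

*Proof.* Let $\lambda=1/1440$. Condition on $\omega_i$, and write $a=\mathbf A(\omega_i)$, $b=\mathbf B(\omega_i)$ and $h=3+2|w_i|$. Since $\mathbb E|w_i|\le1$, we have $\mathbb EY_i\ge a^2-5b$.

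Next, $|Y_i|\le(|a|+b)h$. This gives $\lambda|Y_i|\le h/4$. As $b\le3\sqrt b$, it also gives $Y_i^2\le10(a^2+b)h^2$. Using $h^2\le16e^{h/4}$ and $\mathbb Ee^{h/2}\le2e^{3/2}<9$, we find
$$\mathbb E\,Y_i^2e^{\lambda|Y_i|}\le1440\,(a^2+b).$$
The inequality $e^{-x}\le1-x+\frac12x^2e^{|x|}$ now yields
$$\mathbb Ee^{-\lambda Y_i}\le1-\lambda(a^2-5b)+\tfrac\lambda2(a^2+b)\le1-\tfrac\lambda2(a^2-12b).$$
Average over $\omega_i$, use $1+x\le e^x$, and multiply over $i$:
$$\mathbb E\exp\Big(\tfrac{\lambda N}2\big[P(\mathbf A^2)-12P(\mathbf B)\big]-\lambda\sum\nolimits_iY_i\Big)\le1.$$
Markov's inequality gives (6). ∎

The error bound follows by averaging (6) over the rounding of the error.

**Theorem 1** *Suppose that A.1 and A.2 hold and that $\mathcal L^*$ is feasible. For every $N\ge1$, with probability at least $1-e^{-\sqrt D}$, every solution of Problem (2) satisfies*
$$\frac{\|\Delta\|_{\rm F}^2}D\le C\rho\,(\alpha\vee\kappa\sigma)\max_k\frac1{\gamma_k\sqrt{N\hat d_k}}, \tag{7}$$
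*where $C$ is an absolute constant.*

*Proof.* Set
$$s=2(\alpha\vee\kappa\sigma),\qquad\mathbf M=\Delta_\square/s,\qquad w_i=\sigma\xi_i/s,\qquad R=2\rho\mu\sqrt n/s.$$
The $w_i$ meet the conditions of Lemma 3. Feasibility and Lemma 1 give $\|\mathbf M\|_\infty\le1$ and $\|\mathbf M\|_*\le R$. Since $\hat{\mathcal L}$ fits the data at least as well as $\mathcal L^*$,
$$\sum\nolimits_i\big[\mathbf M(\omega_i)^2-2w_i\mathbf M(\omega_i)\big]\le0. \tag{8}$$

Put $\eta=R\sqrt{n/(ND)}$ and $r_0=R\sqrt{N/(nD)}$, so that
$$\frac{R^2}{r_0D}=\frac{nr_0}N=\eta.$$
We have $\|\Delta\|_{\rm F}^2/D=s^2P(\mathbf M^2)$ and $s^2\eta\le4s\rho\mu/\sqrt N$. It therefore suffices to bound $P(\mathbf M^2)$ by an absolute multiple of $\eta$.

If $r_0\le1$, then $P(\mathbf M^2)\le R^2/D\le\eta$ and we are done. Otherwise let $r=\lceil r_0\rceil\le2r_0$, and take $\mathsf S$ from Lemma 2. This set does not depend on the data. Apply Lemma 3 with $t=14nr$ to each of its members. With probability at least $1-e^{-nr}\ge1-e^{-\sqrt D}$, inequality (6) holds on all of $\mathsf S$.

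Fix data in this event, fix any solution, and let $(\mathbf A,\mathbf B)$ be the random pair that Lemma 2 assigns to $\mathbf M$. The scalar identity
$$A^2-2wA=M^2-2wM+(A-M)^2+2(M-w)(A-M),$$
together with (5) and $|\mathbf M|\le1$, shows that
$$\mathbb E'Y_i(\mathbf A,\mathbf B)\le\mathbf M(\omega_i)^2-2w_i\mathbf M(\omega_i).$$
By (8), $\sum_i\mathbb E'Y_i\le0$. Taking $\mathbb E'$ in (6) therefore gives
$$\mathbb E'P(\mathbf A^2)\le12P(\mathbf B)+40320\,nr/N.$$
Finally, $\mathbf M^2\le2\mathbb E'\mathbf A^2+2\mathbb E'(\mathbf A-\mathbf M)^2\le2\mathbb E'\mathbf A^2+2\mathbf B$. With (4), this yields
$$P(\mathbf M^2)\le26P(\mathbf B)+80640\,\frac{nr}N\le702\,\frac{R^2}{rD}+80640\,\frac{nr}N\le161982\,\eta.\qquad∎$$

The theorem of [1] is a direct consequence.

**Corollary 1** *Under the assumptions of Theorem 1, for every $N\ge1$, inequality (3) holds with probability at least $1-2\sum_k\tilde d_k^{-1}$, with $C_1=\sqrt3\,C\kappa$ and $C_2=0$, in each of the following cases:*

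*(a) $\theta=2$, and the weights are arbitrary;*

*(b) $\theta=1$, and $\gamma_k\log\tilde d_k\ge1/3$ for all $k$.*

*Proof.* In both cases $\gamma_k^{-2}\le3\gamma_k^{-\theta}\log\tilde d_k$, so (7) implies (3). Also $\tilde d_1\le D+1\le2e^{\sqrt D}$, so $e^{-\sqrt D}\le2\tilde d_1^{-1}$. ∎

Case (b) covers $\gamma_k=1$ and the weights in the experiments of [1]. It also covers $\gamma_k=1/(K-1)$ when every mode has length at least two, because then $\tilde d_k\ge\sqrt D\ge2^{K/2}$. For such tensors, Eq. (13) of [1] therefore holds with its printed dependence on $K$.

## 5. COUNTEREXAMPLES

The following examples show that the two corrections are not artifacts of our proof. For large dimensions, both satisfy the sample size condition of [1].

**The exponent $\theta=1$ fails for general weights.** Take $D$ large, $N=\lfloor D/2\rfloor$, $\mathcal L^*=0$, $\alpha=\sigma=1$, Gaussian noise and $\rho=\gamma_1D$. Since $\|\mathcal L\|_{\mathrm{Tl}\star}\le\gamma_1\|\mathcal L\|_1$, the feasible set is the whole cube $\|\mathcal L\|_\infty\le1$. Some solution therefore equals $1$ at every unobserved position, and has $\|\Delta\|_{\rm F}^2/D\ge1/2$.

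Let $\gamma_1\to0$ with the other weights bounded below. For $\theta=1$, the right side of (3) tends to $C_2\log D/N$, which is less than $1/2$ for large $D$. When $K\ge3$, the example also works under the normalization $\sum_k\gamma_k=1$.

**The constants must depend on the noise.** Take $K=2$, $d_1=d_2=d$, $N=d^4$, $\mathcal L^*=0$ and $\alpha=\sigma=\rho=\gamma_1=1$. Let $\xi_i$ take each of the values $\pm d^2$ with probability $1/(2N)$, and be zero otherwise. This noise is bounded and satisfies A.2.

With probability at least $1/e$, exactly one $\xi_i$ is nonzero. Given this, let $m$ be the number of times its position is sampled. Since $\mathbb E(m-1)\le d^2$, we have $m\le2d^2$ with probability at least $1/2$. Consider the matrix whose only nonzero entry is $\operatorname{sign}(\xi_i)\min\{1,d^2/m\}$, at that position. It minimizes the loss over the cube and is feasible, so it is a solution.

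Thus $\|\Delta\|_{\rm F}^2/D\ge1/(4d^2)$ with probability at least $1/(2e)$. With universal constants, (3) would give $O(d^{-5/2}\sqrt{\log d})$ with probability at least $1-1/d$, a contradiction for large $d$. The dependence on the noise was presumably intended, since it appears in Lemma 2 of [1].

## 6. CONCLUSION

The error bound for latent Schatten TT norm completion follows from a rank count, a randomized rounding and a scalar Chernoff bound. The argument also removes the logarithm, the second term and the sample size condition from the published bound. Its numerical constant is large and has not been optimized. Like the original, the bound depends on the radius $\rho$ and gives no faster rate for tensors of small TT rank.
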